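# The exact error of clustering by covariance in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations in $\mathbb R^p$ from $k$ centered Gaussian classes with covariances $I+O\Lambda_aO^T$, where $O$ is an unknown orthogonal matrix, $\operatorname{tr}\Lambda_a^2=O(\sqrt p)$ and $n/p\to c$. This is the scale at which Kammoun and Couillet located the phase transition of the quadratic kernel. We determine what the best procedure can do at this scale. For arbitrary, possibly noncommuting $\Lambda_a$ below a spectral threshold, we compute the limits of the mutual information and of the minimax misclassification rate. Both come from a finite-dimensional variational problem built on $\log\det(I-\sum T_{ab}\Lambda_a\otimes\Lambda_b)$. It involves mixed moments of all orders, whereas the kernel threshold involves only the second. For two balanced classes we obtain the phase diagram on both sides of the spectral threshold. The kernel threshold is optimal when the eigenvalues of the covariance difference are small enough. For larger eigenvalues, clustering can become possible through a discontinuous transition strictly below both the kernel and the spectral threshold. We also give an $O(p^3)$ refinement that exploits the higher moments.

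**MSC2020 subject classifications:** Primary 62H30, 60B20; secondary 62C20.

**Keywords and phrases:** Clustering, covariance discrimination, minimax risk, Schwinger–Dyson equation, Hamilton–Jacobi equation.

## 1. Introduction

**Motivation.** Classes that share a mean cannot be separated by a linear rule, and this is one of the main reasons for using kernels. For Gaussian mixtures with $n/p\to c$, Couillet and Benaych-Georges [9] analyzed kernel spectral clustering when the squared Frobenius distance between covariances is of order $p$. Kammoun and Couillet [11] showed that the kernel $(x_i^Tx_j)^2$ needs only order $\sqrt p$. For two balanced classes with covariances $I\pm\Delta$, put

$$\tau_j=\lim p^{-1/2}\operatorname{tr}\Delta^j .$$

Their threshold for an informative eigenvector is then $c_{\rm ker}=2/\tau_2^2$.

This describes one algorithm, and leaves open how much the data reveal about the classes. Moreover, $c_{\rm ker}$ depends only on the Frobenius norm of $\Delta$. It does not distinguish a difference spread over all $p$ directions from one carried by $\sqrt p$ eigenvalues of order one, which is the main example of [11]. We show that these are different statistical problems, and we give one formula covering both and all spectra in between.

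**Contributions and summary of the results.**

- For $k$ classes, we compute the limiting mutual information between data and labels (Theorem 1) and the limiting minimax error (Theorem 2), below a spectral threshold. The covariances need not commute, and their differences need not be small in operator norm or of low rank.
- For two balanced classes, the minimax error is $\Phi(-\sqrt{\zeta(cq_*)})$, where $q_*$ solves a scalar maximization and
$$\zeta(t)=\frac12\sum_{j\ge1}\tau_j^2\,t^{j-1}.\tag{1}$$
Beyond the radius of convergence of $\zeta$, the error vanishes (Theorem 3). The term $j=1$ is the information in the norms, and $j=2$ is what the kernel uses. The $j$th term is carried by the cycles $(x_{i_1}^Tx_{i_2})\cdots(x_{i_j}^Tx_{i_1})$.
- We give explicit conditions under which $c_{\rm ker}$ is, or is not, the information-theoretic threshold (Corollary 1).
- We show that all terms of (1) can be exploited in time $O(p^3)$ (Theorem 4).

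**Related works.** For classes that differ by their means, exact limits were predicted in [13] and follow from the theory of low-rank matrix estimation [12, 15]. For classes that differ by their covariances, the works closest to ours analyze particular kernels [7, 9, 11].

For one population and finitely many spikes $h_i$, Onatski, Moreira and Hallin [17] found the expression $\sum_{i,j}\log(1-ch_ih_j)$ in the limit of the likelihood ratio below the threshold of [2]. Its expansion in cycles appears in [3]. Our function $\xi$ below is a matrix version of that expression. Spectral thresholds for several matrices with finitely many spikes are studied in [20].

Those results do not reach the present scale. At fixed rank the model is contiguous to pure noise, whereas here the relative entropy is of order $p$. Formulas for growing rank $r$, such as [4], are accurate to $o(pr)$, whereas the labels carry only $O(p)$ information.

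We solve the Schwinger–Dyson equation of the posterior on the orthogonal group, a tool familiar from matrix integrals [8]. This shows that a new observation is asymptotically Gaussian given its class and the data. We then derive a Hamilton–Jacobi equation in which time is the number of observations. The use of such equations in inference is due to Mourrat [16], and our solution uses the Jacobian argument of Barbier and Macris [5]. Vanishing matrix-valued side information is used as in [18]. Our algorithm uses self-avoiding sums, in the spirit of [10].

*Notations.* We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. We put $\gamma=\mathcal N(0,I_p)$. The standard normal distribution function is $\Phi$, and relative entropy is $\mathrm{KL}$. The letter $K$ denotes constants independent of $p$. Gradients in a symmetric matrix refer to the trace inner product.

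## 2. Assumptions and main results

Let $\Lambda_1,\dots,\Lambda_k$ be symmetric $p\times p$ matrices, let $\pi$ be a fixed probability vector with positive entries, and put $\Pi=\operatorname{diag}(\pi)$. For an orthogonal matrix $O$, set

$$\Delta_a=O\Lambda_aO^T,\qquad C_a=I+\Delta_a .$$

The labels $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given the labels, the $x_i\sim\mathcal N(0,C_{\sigma_i})$ are independent, and we observe $X=(x_1,\dots,x_n)$. The minimax error is

$$\mathcal R_p=\inf_{\hat\sigma}\sup_O\ \mathbb E\min_{\varpi}\frac1n\#\{i:\varpi(\hat\sigma_i)\ne\sigma_i\}.$$

Here $\varpi$ runs over permutations of the classes, and $\hat\sigma$ over randomized procedures that may know $\pi$ and the $\Lambda_a$.

A procedure may first rotate the data by a Haar matrix. Hence $\mathcal R_p$ equals the Bayes error for Haar distributed $O$, and we take $O$ Haar from now on. A method based on inner products or distances has the same error for every $O$, so $\mathcal R_p$ bounds its error from below for each fixed family of covariances.

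**Assumption 1 (Growth rates).** As $p\to\infty$:

1. $n/p\to c\in(0,\infty)$;
2. the eigenvalues of the $C_a$ stay in a compact subset of $(0,\infty)$;
3. $p^{-1/2}\operatorname{tr}\Lambda_{a_1}\cdots\Lambda_{a_j}$ has a finite limit for all $j\ge1$ and all $a_1,\dots,a_j$.

Item 3 holds along a subsequence as soon as $\operatorname{tr}\Lambda_a$ and $\operatorname{tr}\Lambda_a^2$ are $O(\sqrt p)$. These are the growth rates of [11] when the pooled covariance is the identity.

For a $k\times k$ matrix $T\succeq0$, define $\mathcal K_T(Z)=\sum_{a,b}T_{ab}\Lambda_aZ\Lambda_b$. Call $T$ *subcritical* if $\limsup_p\|\mathcal K_T^J(I)\|<1$ for some fixed $J$. This is an open condition.

**Assumption 2.** The matrix $c\Pi$ is subcritical.

A sufficient condition is $\limsup_p c\,\|\sum_a\pi_a\Lambda_a^2\|<1$. It is also necessary when the $\Lambda_a$ commute.

The map $\mathcal K_T$ is completely positive and linear in $T$. So if $T_1$ is subcritical, there is $\rho<1$ such that, for large $p$, all $j$ and all $0\preceq T\preceq T_1$,

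$$\|\mathcal K_T^j(I)\|\le K\rho^j,\qquad \|\mathcal K_T(Z)\|_F\le\rho\|Z\|_F.\tag{2}$$

The second bound holds because $\mathcal K_T$ is self-adjoint with spectral radius $\lim_j\|\mathcal K_T^j(I)\|^{1/j}$. For subcritical $T$, define

$$\xi(T)=\lim_{p\to\infty}-\frac1{4p}\log\det\Big(I-\sum_{a,b}T_{ab}\,\Lambda_a\otimes\Lambda_b\Big).\tag{3}$$

In the expansion of the logarithm, the $j$th term converges by Assumption 1 and is $O(\rho^j)$ by (2). The same holds in a complex neighborhood of $T$, with a slightly larger $\rho$. Thus $\xi$ exists, is analytic, and may be differentiated term by term.

The second ingredient is a $k$-dimensional problem. For $S\succeq0$, one observes $z=S^{1/2}e_\sigma+g$, with $\sigma\sim\pi$ and $g\sim\mathcal N(0,I_k)$. Let $\mathsf e(S)$ be the Bayes error for guessing $\sigma$, and put

$$\psi(S)=\mathrm{KL}\big(\operatorname{law}(z)\,\|\,\mathcal N(0,I_k)\big),\qquad \psi^*(Q)=\sup_{S\succeq0}\big\{\tfrac12\operatorname{tr}QS-\psi(S)\big\}.$$

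Finally, define

$$\mathcal F(c)=\max_{0\preceq Q\preceq\Pi}\big\{\xi(cQ)-c\,\psi^*(Q)\big\}.\tag{4}$$

**Theorem 1 (Mutual information).** *Under Assumptions 1 and 2,*

$$\frac1p\mathrm{KL}\big(\operatorname{law}(X)\,\|\,\gamma^{\otimes n}\big)\to\mathcal F(c),\qquad \frac1pI(\sigma;X)\to\xi(c\Pi)-\mathcal F(c).$$

**Theorem 2 (Minimax error).** *Let Assumptions 1 and 2 hold. Among the matrices $2\nabla\xi(cQ)$, with $Q$ a maximizer in (4), there is a greatest one $S_*$, and*

$$\liminf\mathcal R_p\ge\mathsf e(S_*).$$

*Suppose that $\mathcal F$ is differentiable at $c$, which excludes at most countably many $c$. If $\pi$ is uniform, or $k=2$, or the columns of $S_*$ are distinct, then*

$$\mathcal R_p\to\mathsf e(S_*).$$

**Remark 1.** Suppose that $\Lambda_a$ is $\theta_a$ times a projection of rank $\sim r_a\sqrt p$, and that the ranges are orthogonal. Then Assumption 2 reads $c\pi_a\theta_a^2<1$ for all $a$, and

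$$\xi(T)=-\frac14\sum_{a,b}r_ar_b\log(1-\theta_a\theta_bT_{ab}).$$

**Remark 2.** A known baseline covariance is reduced to the identity by whitening. If the baseline is unknown, the lower bound of Theorem 2 still holds, but we do not claim that it is attained.

## 3. Applications: two balanced classes

Take labels $\pm1$ with equal probabilities and covariances $I\pm\Delta$, under Assumption 1. Suppose that

$$\|\Delta\|\to\theta=\limsup_j|\tau_j|^{1/j}.$$

This means that the norm of $\Delta$ is not due to a negligible group of outlying eigenvalues. Assumption 2 then reads $c<c_{\rm sp}:=\theta^{-2}$. The ratio $c_{\rm sp}$ is the spectral threshold of [2] for a spike of size $\theta$.

Put $\mathsf m(s)=\mathbb E\tanh(s+\sqrt s\,g)$ with $g\sim\mathcal N(0,1)$. With $\zeta$ as in (1), let $q_*$ be the largest maximizer on $[0,1]$ of

$$q\longmapsto\int_0^q\big[\zeta(cu)-\mathsf m^{-1}(u)\big]\,du.\tag{5}$$

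**Theorem 3.** *For all but countably many $c<c_{\rm sp}$,*

$$\mathcal R_p\to\Phi\big(-\sqrt{\zeta(cq_*)}\big).$$

*The right side is a lower bound for $\liminf\mathcal R_p$ at every $c<c_{\rm sp}$. For $c>c_{\rm sp}$, we have $\mathcal R_p\to0$.*

Let $c_{\rm IT}$ be the infimum of the ratios at which $\liminf\mathcal R_p<1/2$.

**Corollary 1.** *Suppose that $\tau_1=0<\tau_2$. Then $c_{\rm IT}\le\min(c_{\rm ker},c_{\rm sp})$. Moreover:*

1. *If $c_{\rm ker}\le c_{\rm sp}/2$, then $c_{\rm IT}=c_{\rm ker}$.*
2. *Suppose that $\Delta$ has $\sim r\sqrt p$ nonzero eigenvalues, half equal to $\theta$ and half to $-\theta$, with $r^2\theta^2\le2$. Then $c_{\rm IT}<c_{\rm sp}\le c_{\rm ker}$, and the limiting error jumps at $c_{\rm IT}$.*

In particular, when $1<c<c_{\rm ker}$, two differences with the same Frobenius norm can have limiting minimax errors $1/2$ and $0$.

The procedures behind Theorems 2 and 3 are not computationally efficient. The next result extracts the higher terms of $\zeta$ efficiently. For weights $w\in[-1,1]^n$, put $u=\frac1n\sum w_i\sigma_i$ and $v=\frac1n\sum w_i^2$. A procedure returning $w$ *has overlap $q$* if, in probability, $v$ stays away from zero and $u^2\ge qv-o(1)$.

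**Theorem 4.** *Suppose that a procedure has overlap $q\ge0$ at a ratio $c'<c$, and let $0<s<\zeta(c'q)$. Then there is a procedure at ratio $c$ with overlap $\mathsf m(s)$, whose signs have error at most $\Phi(-\sqrt s)+o(1)$. It makes $O(1)$ calls to the first procedure and $O(p^3)$ other operations. Apart from the choice of three integer parameters, it does not use the spectrum of $\Delta$.*

**Remark 3.** Let $c<c_{\rm sp}$. Repeated use of Theorem 4 at ratios close to $c$ follows the iteration $q\mapsto\mathsf m(\zeta(cq))$. If $\tau_1\ne0$, one can start from $w\equiv1$, which has overlap $0$. If $\tau_1=0$ and $c>c_{\rm ker}$, an initial procedure with positive overlap is needed. The natural candidate is the truncated kernel eigenvector of [11, Theorem 6], analyzed there for deterministic class sizes. Once started, the iteration comes arbitrarily close to the minimax error whenever $q_*$ is its smallest positive fixed point.

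The results of this section are proved in Appendix B.

## 4. Mathematical tools and preliminary results

We enrich the data with a *channel of strength* $T\succeq0$:

$$Y_l=\sum_a(T^{1/2})_{la}\Delta_a+W_l,\qquad l=1,\dots,k.$$

The $W_l$ are independent symmetric matrices with density proportional to $\exp(-p\operatorname{tr}W^2/4)$. By sufficiency, independent channels $T$ and $T'$ amount to one channel $T+T'$.

The data $\mathcal D$ consist of a channel and $m$ observations, with or without their labels. Let $\mathcal L$ be the likelihood ratio of $\mathcal D$ against the model where all $\Lambda_a$ vanish. Let $P^a$ be the conditional law, given $\mathcal D$, of a new observation of class $a$.

A *signal matrix* is a deterministic matrix conjugated by $O$. It is *thin* if $\|A\|\le K$ and $\|A\|_F^2\le K\sqrt p$. We write

$$\bar A=\mathbb E[A\mid\mathcal D],\qquad \tilde A=A-\bar A,\qquad \operatorname{Cov}(A,B)=\mathbb E[\tilde A\otimes\tilde B\mid\mathcal D].$$

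The Euclidean norm of this tensor is denoted $|\cdot|$. A prime on a signal matrix refers to a second, conditionally independent draw from the posterior. We put $\Delta_v=\sum_av_a\Delta_a$ and

$$\bar S=\big(\tfrac12\operatorname{tr}\bar\Delta_a\bar\Delta_b\big)_{a,b}.$$

### 4.1. Mathematical tools

We use the Efron–Stein inequality and the Gaussian Poincaré, log-Sobolev and concentration inequalities [6]. We also use concentration on the special orthogonal group and asymptotic freeness of independent orthogonally invariant matrices [1]. Four further facts are needed.

**1. Derivatives in the channel.** For a bounded vector $\mathsf x$ observed as $M^{1/2}\mathsf x$ plus standard Gaussian noise, the mutual information is concave in $M\succeq0$. Its gradient is half the mean posterior covariance [19, Lemma 4]. Hence $\mathbb E\log\mathcal L$ is convex in $T$, with gradient $\frac p2\mathbb E\bar S$.

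Likewise $\psi(S)=\frac12\operatorname{tr}\Pi S-I(\sigma;z)$ is convex, the matrix $\mathsf q(S):=2\nabla\psi(S)$ lies between $0$ and $\Pi$, and $0\le\psi^*(Q)\le\log k$ for $0\preceq Q\preceq\Pi$. The function $\psi$ is smooth up to the boundary of the cone, by Gaussian integration by parts in

$$\psi(S)=\sum_a\pi_a\,\mathbb E\log\sum_b\pi_be^{g_b+S_{ab}-S_{bb}/2},\qquad g\sim\mathcal N(0,S).$$

**2. Filtering.** Adding the channel $uvv^T$ amounts to observing a standard Brownian motion with drift $\sqrt{p/2}\,\Delta_v$ up to time $u$. The innovation formula [14] gives

$$\log\mathcal L_\delta-\log\mathcal L_0=\frac p4\int_0^\delta\|\bar\Delta_v(u)\|_F^2\,du+M_\delta,\qquad \mathbb EM_\delta^2=\frac p2\int_0^\delta\mathbb E\|\bar\Delta_v(u)\|_F^2\,du,\tag{6}$$

where $M$ is a martingale. Along $T+uI$, the filtering equation gives

$$\frac d{du}\mathbb E\|\bar A\|_F^2=\frac p2\sum_a\mathbb E|\operatorname{Cov}(A,\Delta_a)|^2.\tag{7}$$

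**3. Monotonicity.** By Jensen's inequality, $\mathbb E\bar S$, $\mathbb E\|\bar A\|_F^2$ and $\mathbb E\,\mathrm{KL}(P^a\|\gamma)$ increase when data are added.

**4. Gaussian limit.** Let $\ell_F$ be the density of $\mathcal N(0,I+F)$ with respect to $\gamma$. Suppose that $\|F_a\|\to0$ and $\frac12\operatorname{tr}F_aF_b\to\langle h_a,h_b\rangle$ for finitely many vectors $h_a$. Under $\gamma$,

$$\log\ell_{F_a}(x)=\tfrac12\big(x^TF_ax-\operatorname{tr}F_a\big)-\tfrac14\|F_a\|_F^2+o_P(1).\tag{8}$$

By Lindeberg's theorem, the $\ell_{F_a}$ converge jointly in law to the likelihood ratios of $\mathcal N(h_a,I)$ against $\mathcal N(0,I)$. They are bounded in $L^2$, since

$$\int\ell_{F_a}\ell_{F_b}\,d\gamma=\det(I-F_aF_b)^{-1/2}=\exp\big(\tfrac12\operatorname{tr}F_aF_b+o(1)\big).\tag{9}$$

### 4.2. Preliminary results

The proofs are in Appendix A. In the first two statements the labels are observed and the class sizes $n_a$ are deterministic. Either all $n_a$ vanish, in which case $t=0$, or $n_a/p\to t_a>0$ for every $a$. We assume that $T\succ0$ and that $\hat T=T+\operatorname{diag}(t)$ is subcritical.

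**Lemma 1 (No direction is recovered).** *For every thin signal matrix $A$ and every $\epsilon>0$, the probability that $\|\bar A\|>\epsilon$ decays faster than any power of $p$, locally uniformly in $T$.*

**Proposition 1 (Labeled data).** *We have $\mathbb E\bar S\to2\nabla\xi(\hat T)$. If $t\neq0$, then also*

$$\mathbb E\,\mathrm{KL}\big(P^a\,\|\,\mathcal N(0,I+\bar\Delta_a)\big)\to0,\qquad \mathbb E\,\mathrm{KL}(P^a\|\gamma)\to[\nabla\xi(\hat T)]_{aa}.$$

These results extend to random observed labels with $m/p\to s$, taking $t=s\pi$. Indeed, the quantities involved are $O(\sqrt p)$, and atypical class sizes have superpolynomially small probability.

Now compare with labeled data at $(s+\delta,T+\delta I)$, using monotonicity and compactness. With or without labels, we obtain

$$\|\mathbb E\bar S\|+\mathbb E\,\mathrm{KL}(P^a\|\gamma)\le K,\tag{10}$$

uniformly while $T+(m/p)\Pi$ stays below a fixed subcritical matrix.

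In the next two statements, $m/p\to s>0$, $T\succ0$, and $T+s\Pi$ is subcritical.

**Lemma 2 (Concentration).** *Let the labels be either hidden, or observed and fixed with $n_a/p\to s\pi_a$. Suppose that*

$$\mathbb E\bar S(T)\to S,\qquad \lim_{\delta\downarrow0}\limsup_p\|\mathbb E\bar S(T+\delta I)-S\|=0.$$

*Then $\bar S(T)\to S$ in $L^1$.*

**Proposition 2 (One more observation).** *Let the labels be hidden. Suppose that $\bar S\to S$ in probability and that $\mathbb E|\operatorname{Cov}(\Delta_a,\Delta_a)|^2\to0$ for all $a$. Then:*

1. *$\|\bar\Delta_a\|\to0$ in probability. For each fixed $d\ge0$, the law of a new observation of class $a$ given $(\mathcal D,\sigma_1,\dots,\sigma_d)$ is within $o_P(1)$ of $\mathcal N(0,I+\bar\Delta_a)$ in total variation.*
2. *$\mathbb E\,\mathrm{KL}(\sum_a\pi_aP^a\,\|\,\gamma)\to\psi(S)$.*

## 5. Proof of the main results

### 5.1. Proof of Theorem 1

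Let $\mathcal H_p(m,T)=\mathbb E\log\mathcal L$ for unlabeled data. By the chain rule,

$$\mathcal H_p(m+1,T)-\mathcal H_p(m,T)=\mathbb E\,\mathrm{KL}\Big(\sum_a\pi_aP^a\,\Big\|\,\gamma\Big).\tag{11}$$

By Jensen's inequality this increment increases with $m$. Put $f_p(m/p,T)=\mathcal H_p(m,T)/p$, interpolated linearly in the first variable. Choose $c_1>c$ with $c_1\Pi$ subcritical, and let

$$\mathcal U=\{(s,T):s\ge0,\ T\succeq0,\ T+s\Pi\preceq c_1\Pi\}.$$

By (10), the $f_p$ are uniformly Lipschitz on $\mathcal U$. They are convex and increasing in $T$. Let $f$ be a subsequential limit. We prove that

$$f(s,T)=\hat f(s,T):=\max_{0\preceq Q\preceq\Pi}\big\{\xi(T+sQ)-s\psi^*(Q)\big\}.\tag{12}$$

#### Step 1: A Hamilton–Jacobi equation

Proposition 1 with $t=0$ gives $f(0,\cdot)=\xi$.

By (7), (10) and Fubini's theorem, the integral of $\mathbb E|\operatorname{Cov}(\Delta_a,\Delta_a)|^2$ over any compact subset of the interior of $\mathcal U$ is $O(1/p)$. Along a further subsequence, this quantity therefore tends to zero at almost every $(s,T)$.

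Wherever $f(s,\cdot)$ is differentiable, convexity gives the hypothesis of Lemma 2 with $S=2\nabla f(s,T)$. Proposition 2 and (11) then give $\partial_sf_p\to\psi(2\nabla f)$ almost everywhere. By bounded convergence,

$$\partial_sf=\psi(2\nabla f)\quad\text{almost everywhere in }\mathcal U.$$

#### Step 2: Solving the equation

Let $f_\epsilon$ be a mollification of $f$. On compact subsets of the interior of $\mathcal U$ it is smooth, and convex and increasing in $T$. The remainder

$$r_\epsilon=\partial_sf_\epsilon-\psi(2\nabla f_\epsilon)$$

is nonnegative by Jensen's inequality and tends to zero locally in $L^1$.

Fix an interior point $(s,T)$ and $0<\eta<s$. Consider paths $u\mapsto(s-u,T(u))$ for $0\le u\le s-\eta$, with $T(0)=T$ and $0\preceq\dot T\preceq\Pi$. They stay in a compact subset of the interior, and along them

$$\frac d{du}f_\epsilon=\operatorname{tr}(\dot T\,\nabla f_\epsilon)-\psi(2\nabla f_\epsilon)-r_\epsilon\le\psi^*(\dot T)-r_\epsilon.\tag{13}$$

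Taking $\dot T$ constant, then letting $\epsilon\to0$ and $\eta\to0$, gives $f\ge\hat f$.

Equality holds in (13) along the flow $\dot T=\mathsf q(2\nabla f_\epsilon)$. Integrating, and using the convexity of $\psi^*$, we get

$$f_\epsilon(s,T)\le\hat f(s,T)+K(\epsilon+\eta)+\int_0^{s-\eta}r_\epsilon(s-u,T(u))\,du.$$

The divergence of this flow is four times the trace of the product of $\nabla^2\psi$ and $\nabla^2f_\epsilon$. Both Hessians are positive semidefinite, so the flow does not decrease volume. Hence the integral of the last term over initial points $T$ in a small ball is at most a local $L^1$ norm of $r_\epsilon$.

Letting $\epsilon\to0$ and then $\eta\to0$ shows that $f\le\hat f$ on average over every small ball. Both functions are continuous, so (12) follows.

#### Step 3: Concluding

The limit is unique, so $f_p\to f$. Since $f(c,0)=\mathcal F(c)$, the first claim follows.

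For labeled data with channel $\epsilon I$, the chain rule, Proposition 1 and (10) give

$$\frac1p\mathbb E\log\mathcal L\to\xi(\epsilon I)+\int_0^c\operatorname{tr}\big(\Pi\,\nabla\xi(\epsilon I+s\Pi)\big)\,ds=\xi(\epsilon I+c\Pi).$$

By (10), removing the channel changes the left side by $O(\epsilon)$. Finally, $I(\sigma;X)$ is the difference between the labeled and unlabeled relative entropies. ∎

### 5.2. Proof of Theorem 2

#### Step 1: The matrix $S_*$

Let $T\succ0$ run over the differentiability points of $f(c,\cdot)$. There $2\nabla f(c,T)=\lim\mathbb E\bar S$, which increases with $T$. Any two of its limit points as $T\to0$ therefore dominate each other. So the limit

$$S_*=\lim_{T\to0}2\nabla f(c,T)$$

exists.

If $Q_T$ is a maximizer in (12), then $\nabla f(c,T)=\nabla\xi(T+cQ_T)$. As $\psi^*$ is lower semicontinuous, a limit point $Q_*$ of the $Q_T$ is a maximizer in (4), and $S_*=2\nabla\xi(cQ_*)$. For any maximizer $Q$ in (4),

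$$\xi(T+cQ)-\xi(cQ)\le f(c,T)-f(c,0)\le\operatorname{tr}\big(T\nabla f(c,T)\big).$$

Letting $T\to0$ in an arbitrary direction gives $2\nabla\xi(cQ)\preceq S_*$.

Compare $Q_*$ with nearby points on the segment towards $\mathsf q(S_*)$. Optimality and the convexity of $\psi^*$ give

$$\tfrac12\operatorname{tr}Q_*S_*-\psi^*(Q_*)\ge\psi(S_*).$$

The reverse inequality holds by the definition of $\psi^*$. The left side is the derivative in $c$ of the objective in (4) at $Q_*$. Thus, if $\mathcal F$ is differentiable at $c$,

$$\mathcal F'(c)=\psi(S_*).\tag{14}$$

Since the increments (11) increase, $\mathcal F$ is convex. It is therefore differentiable outside a countable set.

#### Step 2: A vanishing channel

It suffices to work along a further subsequence of any given subsequence. Let $X_{-i}$ be the data without $x_i$, and put

$$\mathcal D_i=(X_{-i},Y),\qquad \bar\Delta^i_a=\mathbb E[\Delta_a\mid\mathcal D_i].$$

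As in Section 5.1, Proposition 2 applies to $\mathcal D_i$ for almost every small $T\succ0$. At such $T$, the matrix $\mathbb E\bar S$ has the same limit for $n-1$ and for $n$ observations. Hence $\bar\Delta_a^i-\mathbb E[\Delta_a\mid X,Y]\to0$ in mean square for the Frobenius norm.

By a diagonal argument, choose $T=T_p\to0$ so that the Gram matrix $\bar S$ of $\bar\Delta^i$ tends to $S_*$, both conclusions of Proposition 2 hold with $S=S_*$, and

$$\|\bar\Delta^i_a-\bar\Delta^1_a\|_F\to0\quad\text{in probability}.\tag{15}$$

By exchangeability, the probabilities in these statements do not depend on $i\geq2$.

#### Step 3: Lower bound

Take any procedure. After shuffling its input, the pairs $(\hat\sigma_i,\sigma_i)$ are exchangeable. Reveal $d$ labels, and let $\hat\varpi$ minimize the error on them. By sampling without replacement, $\mathbb P(\hat\varpi(\hat\sigma_n)\ne\sigma_n)$ exceeds the expected error of the procedure by at most $Kd^{-1/2}+o(1)$.

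The guess $\hat\varpi(\hat\sigma_n)$ uses only $(\mathcal D_n,\sigma_1,\dots,\sigma_d,x_n)$. By Proposition 2 and the Gaussian limit, the smallest error of such a guess is

$$1-\mathbb E\int\max_a\pi_a\ell_{\bar\Delta^n_a}\,d\gamma+o(1)\to\mathsf e(S_*).$$

Letting $d\to\infty$ proves the lower bound.

#### Step 4: Upper bound

We must dispense with $Y$. By convexity in $m$, the increment (11) at $m=n-1$ and $T=0$ tends to $\mathcal F'(c)$. At $T_p$ it tends to $\psi(S_*)$. The difference of these increments is $I(x_i;Y\mid X_{-i})$, which thus vanishes by (14).

Put $\nu(F)=\sum_a\pi_a\mathcal N(0,I+F_a)$. By Pinsker's inequality, the law of $x_i$ given $X_{-i}$ is within $o_P(1)$ of $\nu(\bar\Delta^i)$ in total variation.

Using fresh randomness, draw $\hat\Delta^i$ from the conditional law of $\bar\Delta^i$ given $X_{-i}$. This does not require $Y$. The previous statement also holds for $\hat\Delta^i$, so $\nu(\hat\Delta^i)$ and $\nu(\bar\Delta^i)$ are within $o_P(1)$ of each other.

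We claim that $\hat\Delta^i$ and $\bar\Delta^i$ agree up to a $\pi$-preserving permutation and an error $o_P(1)$ in Frobenius norm. It suffices to check this for deterministic sequences along which the Gram matrix of all $2k$ matrices converges. In the Gaussian limit we then have

$$\sum_a\pi_a\mathcal N(\hat h_a,I)=\sum_a\pi_a\mathcal N(h_a,I).$$

Taking Fourier transforms gives $\sum\pi_a\delta_{\hat h_a}=\sum\pi_a\delta_{h_a}$. Each of the three conditions in the theorem now provides the permutation.

Reorder each $\hat\Delta^i$ by the $\pi$-preserving permutation that brings it closest to $\hat\Delta^1$. By (15), there is one random $\pi$-preserving $\varpi$ such that, for each $i$,

$$\|\hat\Delta^i_a-\bar\Delta^i_{\varpi(a)}\|_F=o_P(1).$$

With independent standard Gaussians $U_{ia}$, which break ties, and $\eta>0$, set

$$\hat\sigma_i=\arg\max_a\big\{\log\big(\pi_a\ell_{\hat\Delta^i_a}(x_i)\big)+\eta U_{ia}\big\}.$$

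Before reordering, $\hat\Delta^i$ is conditionally independent of $x_i$ given $\mathcal D_i$. The conditional law of $x_i$ is close to $\nu(\bar\Delta^i)$, which is contiguous to $\gamma$ by (9). So (8) gives, simultaneously for all $a$ and $b$,

$$\big|\log\ell_{\hat\Delta^i_a}(x_i)-\log\ell_{\bar\Delta^i_b}(x_i)\big|\le O_P(1)\,\|\hat\Delta^i_a-\bar\Delta^i_b\|_F+o_P(1).$$

This bound is unaffected by reordering. With probability tending to one, $\varpi(\hat\sigma_i)$ therefore equals the output of the same rule built on $\bar\Delta^i$, with the $U_{ia}$ permuted. The permuted variables are still independent of everything else. By Proposition 2, the error of that rule tends to $\mathsf e(S_*)$ as $p\to\infty$ and then $\eta\to0$. ∎

## Appendix A. Proof of the preliminary results

### A.1. Two identities for labeled data

We write channel matrices and classes in one form, indexed by $l$.

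- For a channel matrix $Y_l$, put $\kappa_l=0$ and $\Theta_l=\sum_a(T^{1/2})_{la}\Delta_a$.
- For class $a$, with sample covariance $\Sigma_l$, put $\kappa_l=(p/n_a)^{1/2}$, $\Theta_l=\Delta_a/\kappa_l$ and $Y_l=(\Sigma_l-I)/\kappa_l$.

In both cases set

$$D_l=I+\kappa_l\Theta_l,\qquad H_l=\Theta_lD_l^{-1},\qquad N_l=Y_l-\Theta_l,\qquad \Sigma_l=D_l+\kappa_lN_l .$$

Then $N_l=D_l^{1/2}W_lD_l^{1/2}$, where $W_l$ is the Gaussian channel noise or a standardized Wishart matrix. The $W_l$ are orthogonally invariant, and independent of each other and of $O$. Their norms are bounded outside an event of exponentially small probability.

The posterior density of $O$ is proportional to $\exp(\frac p2\sum_l\operatorname{tr}Y_lH_l)$. Up to conjugation by $O$, the map $Z\mapsto\sum_l\Theta_lZ\Theta_l$ is $\mathcal K_{T+\operatorname{diag}(n_a/p)}$, so (2) applies to it.

*Schwinger–Dyson equation.* For antisymmetric $E$, invariance of Haar measure under $O\mapsto e^{\epsilon E}O$ gives

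$$\mathbb E\Big[[E,A]+\frac p2A\sum_l\operatorname{tr}\big(E[H_l,Y_l]\big)\,\Big|\,\mathcal D\Big]=0 .$$

Multiply on the left by $E$ and sum over $E=e_ie_j^T-e_je_i^T$ with $i<j$. We have $\sum E^2=-(p-1)I$ and $\sum EAE=A^T-(\operatorname{tr}A)I$. Also $\sum E\operatorname{tr}(EZ)=-2Z$ for antisymmetric $Z$. Since $H_l$ commutes with $\Theta_l$, we obtain

$$\bar A=\frac{\operatorname{tr}A}pI+\frac{\bar A-\bar A^T}p+\sum_l\big(\overline{N_lH_lA}-\overline{H_lN_lA}\big).\tag{16}$$

*Integration by parts.* For every entry $(i,j)$ of a signal matrix,

$$\mathbb E\big[N_l\,\bar A_{ij}\mid O\big]=\mathbb E\big[\Sigma_l\tilde H_l'D_l\,\tilde A'_{ij}\mid O\big].\tag{17}$$

For a channel matrix, this follows from $\mathbb E[W\phi]=\frac2p\mathbb E\nabla\phi$. For class $a$, use $\mathbb E[(xx^T-C_a)\phi]=\mathbb E[x(C_a\nabla\phi)^T]$. Here

$$\nabla_x\bar A_{ij}=\mathbb E[\tilde A_{ij}\tilde B_a\mid\mathcal D]\,x,\qquad B_a:=I-C_a^{-1}=\kappa_lH_l ,$$

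and summing over the observations of the class gives (17).

### A.2. Proof of Lemma 1

Write $Z\approx0$ if $\|Z\|$ has bounded moments of all orders and, for each $\epsilon>0$, exceeds $\epsilon$ with superpolynomially small probability. This property is preserved by sums and by multiplication with bounded matrices or polynomials in the $Y_l$ and $W_l$. It is preserved by conditional expectation too, by Jensen's inequality for $(\|Z\|-\epsilon)_+$.

We shall replace $A$ by a matrix of small norm with almost the same posterior mean.

**Orthogonal polynomials.** For words $\alpha$ in the indices $l$, define polynomials in the $W_l$ by $P_\emptyset=I$ and

$$W_lP_\alpha=P_{l\alpha}+\mathbf 1_{\{\alpha=l\beta\}}(\kappa_lP_\alpha+P_\beta).$$

The last term is present when $\alpha$ begins with $l$, and $\beta$ is then the rest of $\alpha$. For one letter, this is the recurrence of the orthonormal polynomials of the semicircle or standardized Marchenko–Pastur law. In general, $P_\alpha$ is the product of these polynomials over the runs of equal letters in $\alpha$. Asymptotic freeness therefore gives $p^{-1}\operatorname{tr}P_\alpha^TP_\beta\to\delta_{\alpha\beta}$, and deviations are exponentially unlikely by Gaussian concentration.

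For thin $A_1$ and $A_2$, it follows that

$$A_1P_\alpha^TP_\beta A_2\approx\delta_{\alpha\beta}A_1A_2.\tag{18}$$

To see this, use orthogonal invariance and concentration on the group. For fixed unit vectors, $u^TP_\alpha^TP_\beta v$ is within $\epsilon$ of $\delta_{\alpha\beta}u^Tv$, except with probability $Ke^{-p/K}$. A thin matrix is within $\epsilon$ of a matrix of rank $O(\sqrt p/\epsilon^2)$. A union bound over nets of size $e^{O(\sqrt p)}$ proves (18).

**Matrices with vanishing posterior mean.** For thin $A$, put $V_\emptyset(A)=A$. If $\alpha$ ends with the letter $j$, put $V_\alpha(A)=P_\alpha D_j^{-1/2}A$.

The matrices $\Theta_l$ and $D_l^{1/2}-I$ are thin. By (18), multiplying $V_\alpha(A)$ on the left by either of them gives a matrix $\approx0$ when $\alpha\ne\emptyset$. From $Y_l=\Theta_l+D_l^{1/2}W_lD_l^{1/2}$ we get

$$Y_lA\approx\Theta_lA+V_l(A)+\kappa_lV_l(\Theta_lA),$$

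$$Y_lV_\alpha(A)\approx V_{l\alpha}(A)+\mathbf 1_{\{\alpha=l\beta\}}\big(\kappa_lV_\alpha(A)+V_\beta(A)\big)\qquad(\alpha\neq\emptyset).$$

Define $R_\alpha(A)=V_\alpha(A)-\sum_jV_{\alpha j}(\Theta_jA)$. The two relations show that, for every word including the empty one,

$$Y_lR_\alpha(A)\approx R_{l\alpha}(A)+\mathbf 1_{\{\alpha=l\beta\}}\big(\kappa_lR_\alpha(A)+R_\beta(A)\big).\tag{19}$$

In (16) we have $\operatorname{tr}A/p\to0$, $H_lN_lA\approx0$ and $N_lH_lA\approx V_l(\Theta_lA)$. Thus $\overline{R_\emptyset(A)}\approx0$. The $Y_l$ are functions of the data, so (19) gives $\overline{R_\alpha(A)}\approx0$ for all $\alpha$ by induction.

**Telescoping.** Put $\Theta^\emptyset=I$ and $\Theta^{\alpha j}=\Theta_j\Theta^\alpha$. Then

$$\sum_{|\alpha|<J}R_\alpha(\Theta^\alpha A)=A-Z_J,\qquad Z_J=\sum_{|\alpha|=J}V_\alpha(\Theta^\alpha A).$$

Hence $\bar A\approx\bar Z_J$. By (18), $Z_J^TZ_J$ is $\approx$ a positive semidefinite matrix dominated by

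$$K\sum_{|\alpha|=J}(\Theta^\alpha A)^T\Theta^\alpha A.$$

By (2), this has norm at most $K\rho^J$, with $K$ independent of $J$. As $J$ is arbitrary, $\bar A\approx0$. All the estimates are locally uniform in $T$. ∎

### A.3. Proof of Proposition 1

Replace $T$ by $T+uI$ with $|u|\le2\delta$, where $\delta$ is small enough to preserve the hypotheses. Put

$$y(A)=\mathbb E\|\bar A\|_F^2,\qquad A_0=\sum_a\Delta_a^2 .$$

Fix $J$. Let $\mathcal A$ consist of the $B_a$ and the monomials in the $\Delta_a$ of degrees $1$ to $J+2$. The function $\Upsilon(u)=\sum_{A\in\mathcal A}y(A)$ is increasing, and (7) gives its derivative $\dot\Upsilon$. In particular, $\dot\Upsilon\le Kp^2$.

Let $A=\Delta_aZ\Delta_b$, with $Z$ a bounded signal matrix. Then

$$y(A)=\mathbb E\operatorname{tr}A^TA'\le K\,\mathbb E\|\Delta_a\Delta_a'\|_F\|\Delta_b'\Delta_b\|_F\le K\,\mathbb E\operatorname{tr}A_0A_0'=Ky(A_0).$$

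Since $B_a=\Delta_a-\Delta_aC_a^{-1}\Delta_a$, it follows that

$$\Upsilon\le K_J\Big(y(A_0)+\sum_ay(\Delta_a)\Big).\tag{20}$$

We write $\mathcal E$ for any quantity satisfying

$$|\mathcal E|\le\epsilon_p\big(1+\Upsilon+\dot\Upsilon^{1/2}\big)+K_J\dot\Upsilon/p,$$

where $\epsilon_p\to0$ uniformly in $u$. Events of superpolynomially small probability contribute only to $\epsilon_p$. We may therefore assume that $\|\Sigma_l\|\le K$, and use Lemma 1 as a deterministic bound.

#### Step 1: Two estimates

Drop the index $l$. For bounded linear combinations $A_1,A_2$ of elements of $\mathcal A$, we claim that

$$\mathbb E\operatorname{tr}(A_1NH\bar A_2)=\mathcal E.\tag{21}$$

By (17), the left side equals $\mathbb E\operatorname{tr}(A_1\Sigma\tilde H'\Theta\tilde A_2')$. Average the unprimed factors given $\mathcal D$, using

$$\overline{A_1\otimes\Theta}=\bar A_1\otimes\bar\Theta+\operatorname{Cov}(A_1,\Theta).$$

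By Cauchy–Schwarz and Lemma 1, the first part contributes at most

$$K\,\mathbb E\|\tilde A_2'\bar A_1\|_F\|\tilde H'\bar\Theta\|_F\le K\,\mathbb E\big[\|\overline{H^2}\|^{1/2}\|\bar A_1\|_F\|\bar\Theta\|_F\big]\le\epsilon_p(1+\Upsilon).$$

The second part contributes at most $K\,\mathbb E\,|\operatorname{Cov}(A_1,\Theta)|\,|\operatorname{Cov}(H,A_2)|$. Write $H=\Theta-\kappa G$ with $G=\Theta D^{-1}\Theta\succeq0$. By (7), the term $\Theta$ contributes at most $K\dot\Upsilon/p$. Since $\operatorname{tr}GG'\ge0$ and $\operatorname{tr}G\le K\sqrt p$,

$$|\operatorname{Cov}(G,A_2)|^2=\mathbb E\big[\operatorname{tr}(GG')\operatorname{tr}(\tilde A_2^T\tilde A_2')\mid\mathcal D\big]\le K\sqrt p\,\operatorname{tr}\bar G^2\le Kp\|\bar G\| .$$

By Lemma 1 and (7), the term $G$ contributes at most $\epsilon_p(1+\dot\Upsilon^{1/2})$. This proves (21).

Next, suppose that $A_1$ and $\Theta A_2$ are bounded linear combinations of elements of $\mathcal A$. Then

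$$\mathbb E\operatorname{tr}(\bar A_1NHA_2)=\mathbb E\operatorname{tr}\big(\overline{A_1\Theta}\;\overline{\Theta A_2}\big)+\mathcal E.\tag{22}$$

Indeed, by (17) the left side equals

$$\mathbb E\operatorname{tr}\big(\tilde A_1\Sigma\tilde H\,\overline{\Theta A_2}\big)=\mathbb E\operatorname{tr}\big(A_1\Sigma H\,\overline{\Theta A_2}\big)-\mathbb E\operatorname{tr}\big(\bar A_1\Sigma\bar H\,\overline{\Theta A_2}\big).$$

The last term is of type $\mathcal E$, because $\|\bar H\|\le\epsilon_p$. In the other term, substitute $\Sigma H=\Theta+\kappa NH$ and use (21).

#### Step 2: A linear recursion

Take the inner product of (16) with $\bar A$ and average. Note that $\operatorname{tr}(\bar A^THNA)=\operatorname{tr}(A^TNH\bar A)$. For bounded combinations $A$ of monomials of degrees $1$ to $J+1$, estimates (21) and (22) give

$$y(A)=\frac{(\operatorname{tr}A)^2}p+\sum_ly(\Theta_lA)+\mathcal E .$$

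Iterate $J$ times, starting from $A=A_0$ or from $A=\Delta_v$ with $\|v\|=1$. The remainder is

$$\sum_{|\alpha|=J}y(\Theta^\alpha A)=\mathbb E\operatorname{tr}(A^T\Gamma_JA'),\qquad \Gamma_0=I,\quad \Gamma_j=\sum_l\Theta_l\Gamma_{j-1}\Theta_l' .$$

By (2), $\|\Gamma_J\|_F\le\rho^{J-1}\|\Gamma_1\|_F$. Both $\|\Gamma_1\|_F^2$ and $\|A'A^T\|_F^2$ are at most $K\operatorname{tr}A_0A_0'$. Thus

$$\Big|y(A)-\sum_{|\alpha|<J}\frac{(\operatorname{tr}\Theta^\alpha A)^2}p\Big|\le K\rho^Jy(A_0)+|\mathcal E|,\tag{23}$$

with $K$ independent of $J$.

#### Step 3: An a priori bound and the limit

Choose $J$ with $K\rho^J\le1/2$. The sum in (23) is bounded, by Assumption 1. Also $\dot\Upsilon/p\le K\dot\Upsilon^{1/2}$. So (20) and (23) give, for large $p$,

$$\Upsilon\le K\big(1+\dot\Upsilon^{1/2}\big).$$

If $\Upsilon(\delta)\ge2K$, then $\dot\Upsilon\ge\Upsilon^2/(4K^2)$ on $[\delta,2\delta]$, and integration gives $\Upsilon(\delta)\le4K^2/\delta$. Hence $\Upsilon$ is bounded on $[-\delta,\delta]$. By (20), this holds for every fixed $J$. Consequently $\int_{-\delta}^\delta\dot\Upsilon\,du$ is bounded, and

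$$\int_{-\delta}^\delta|\mathcal E|\,du\to0.$$

Take $A=\Delta_v$ in (23), and let $p\to\infty$ and then $J\to\infty$. The sum tends to $4v^T\nabla\xi(\hat T+uI)v$, as one sees by differentiating (3). So $y(\Delta_v)$ converges to this function in $L^1(du)$. It is monotone in $u$ and the limit is continuous, so it converges at $u=0$. This proves the first claim.

#### Step 4: The predictive law

Let $x_1$ be an observation of class $a$, and put $\mathcal J=\mathbb E\|\bar B_ax_1\|^2$. Use exchangeability within the class, then (22) with $A_1=B_a$ and $A_2=I$:

$$\mathcal J=\mathbb E\operatorname{tr}(\bar B_a\Sigma B_a)=\mathbb E\operatorname{tr}(\bar B_a\bar\Delta_a)+\kappa^2\,\mathbb E\operatorname{tr}(\bar B_aNH)=y(\Delta_a)+\mathcal E .$$

The last equality uses $B_a+B_a\Delta_a=\Delta_a$. Since $\mathcal J$ is also monotone in $u$, at $u=0$ it has the same limit as $y(\Delta_a)$. This remains true when class $a$ has one more observation.

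Let $x$ be that new observation, and put $\bar C=I+\bar\Delta_a$. The gradient of the log-density of $P^a$ with respect to $\mathcal N(0,\bar C)$ is

$$\big(\mathbb E[B_a\mid\mathcal D,x]-\bar\Delta_a\bar C^{-1}\big)x .$$

Expanding the square and using $B_aC_a=\Delta_a$, its mean square is $\mathcal J-\mathbb E\operatorname{tr}(\bar\Delta_a^2\bar C^{-1})$, where $\mathcal J$ refers to the enlarged data. This tends to zero by Lemma 1. The log-Sobolev inequality for $\mathcal N(0,\bar C)$ gives the second claim.

Finally, $P^a$ has second moment matrix $\bar C$, so

$$\mathrm{KL}(P^a\|\gamma)=\mathrm{KL}\big(P^a\|\mathcal N(0,\bar C)\big)+\tfrac12\big(\operatorname{tr}\bar\Delta_a-\log\det\bar C\big).$$

By Lemma 1, the last term has mean $\frac14y(\Delta_a)+o(1)$. ∎

### A.4. Proof of Lemma 2

We first show that $\operatorname{Var}\log\mathcal L=O(p^{3/2})$. By rotation invariance, the law of $\log\mathcal L$ given $O$ does not depend on $O$. Given $O$, apply the Efron–Stein inequality to the observations and the Poincaré inequality to the channel.

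The channel contributes at most $\frac p2\sum_l\mathbb E\|\bar\Theta_l\|_F^2=O(p^{3/2})$. Observation $i$ contributes at most $\mathbb E\int\ell\log^2\ell\,d\gamma$, where $\ell$ is its conditional density given the other data. For $R>0$,

$$\ell\log^2\ell\le1+R\,\ell\log_+\ell+4\ell\,(\log\ell-R/2)_+^2 .$$

By (10), the middle term contributes $O(R)$. The last term is convex in $\ell$, and $\ell$ is a mixture of densities $\ell_{\Delta_a}$. Under $\mathcal N(0,C_a)$, the variable $\log\ell_{\Delta_a}$ has mean and variance $O(\sqrt p)$. With $R$ a large multiple of $\sqrt p$, each observation therefore contributes $O(\sqrt p)$. This proves the variance bound.

By (6), for a unit vector $v$ and fixed small $\delta$, the average

$$\frac1\delta\int_0^\delta\|\bar\Delta_v(u)\|_F^2\,du$$

has vanishing variance. Since $\bar\Delta_v(u)$ is a martingale, the $L^1$ distance from this average to $\|\bar\Delta_v(0)\|_F^2$ is at most

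$$K\big(\mathbb E\|\bar\Delta_v(\delta)\|_F^2-\mathbb E\|\bar\Delta_v(0)\|_F^2\big)^{1/2}.$$

As $vv^T\preceq I$, the hypothesis makes this vanish when $p\to\infty$ and then $\delta\to0$. Polarization in $v$ concludes the proof. ∎

### A.5. Proof of Proposition 2

Fix $a$ and let $F=\mathbb E[\Delta_a\mid\mathcal D,\sigma]$. Let $\ell^{a,\sigma}$ be the density, with respect to $\gamma$, of a new observation of class $a$ given $(\mathcal D,\sigma)$. Put $b=2[\nabla\xi(T+s\Pi)]_{aa}$. Lemma 1, Proposition 1 and Lemma 2 give, in $L^1$,

$$\|F\|\to0,\qquad \tfrac12\|F\|_F^2\to b,\qquad \int|\ell^{a,\sigma}-\ell_F|\,d\gamma\to0.\tag{24}$$

We have $\bar\Delta_a=\mathbb E[F\mid\mathcal D]$. So for some $\epsilon_p\to0$, with probability tending to one, both $F$ and $\bar\Delta_a$ belong to

$$\mathcal G=\{Z:\|Z\|\le\epsilon_p,\ \|Z\|_F^2\le2b+1\}.$$

Let $\sigma'$ be a second posterior draw of the labels, with corresponding matrix $F'$. Given $\mathcal D$, the covariance operator of $F$ is dominated by that of $\Delta_a$, whose Hilbert–Schmidt norm tends to zero. Hence $\operatorname{tr}FF'$ and $\operatorname{tr}F\bar\Delta_a$ both equal $\|\bar\Delta_a\|_F^2+o_P(1)$.

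Put $r_\sigma=\mathbf 1_{\{F\in\mathcal G\}}\ell_F-\ell_{\bar\Delta_a}$. By (9), $\int r_\sigma r_{\sigma'}\,d\gamma$ tends to zero in probability, and it is bounded when $\bar\Delta_a\in\mathcal G$. For any event $\mathcal B$ determined by $\sigma$,

$$\big\|\mathbb E[\mathbf 1_{\mathcal B}\,r_\sigma\mid\mathcal D]\big\|_{L^2(\gamma)}^2\le\mathbb E\Big[\Big|\int r_\sigma r_{\sigma'}\,d\gamma\Big|\ \Big|\ \mathcal D\Big]=o_P(1).$$

Summing over the $k^d$ values of $(\sigma_1,\dots,\sigma_d)$ and using (24) proves item 1.

For item 2, let $x\sim\gamma$ be independent of $(\mathcal D,\sigma)$, and put $\phi(t)=t\log t-t+1\ge0$. By (24) and (8), $\ell^{a,\sigma}(x)$ converges in law to $e^{\sqrt b\,g-b/2}$, with $g$ standard Gaussian. By Proposition 1, $\mathbb E\phi(\ell^{a,\sigma}(x))\to b/2$, which is the mean of $\phi$ under the limit law. So $\phi(\ell^{a,\sigma}(x))$ is uniformly integrable.

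Let $\ell$ be the density of $\sum_a\pi_aP^a$. By Jensen's inequality, $\phi(\ell(x))$ is uniformly integrable too. By item 1, $\ell(x)$ converges in law to $\sum_a\pi_ae^{g_a-S_{aa}/2}$, with $(g_a)\sim\mathcal N(0,S)$. Therefore $\mathbb E\phi(\ell(x))\to\psi(S)$. ∎

## Appendix B. Proofs of the results of Section 3

### B.1. Weighted cycle statistics

Take $N$ observations with $N/p\to c'$, weights $w\in[-1,1]^N$, and a partition into a fixed number $L$ of blocks. With sums over block $l$, put

$$M_l=\frac1p\sum w_i(x_ix_i^T-I),\qquad u_l=\frac1p\sum w_i\sigma_i,\qquad v_l=\frac1p\sum w_i^2 .$$

For a word $\alpha$ with distinct letters, let $M_\alpha$ be the ordered product of the corresponding $M_l$.

**Lemma 3.** *In probability, uniformly over weights and partitions, $\|M_\alpha\|\le K$ and*

$$p^{-1/2}\operatorname{tr}\Delta M_\alpha=\tau_{|\alpha|+1}\prod_{l\in\alpha}u_l+o(1),\qquad p^{-1}\operatorname{tr}M_\alpha^TM_\beta=\delta_{\alpha\beta}\prod_{l\in\alpha}v_l+o(1).$$

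*Proof.* Condition on $O$ and $\sigma$, and write $x_i=C_{\sigma_i}^{1/2}z_i$. First fix a sequence of weights and partitions. The $M_l$ are independent with means $u_l\Delta$, which gives the mean of the first statistic.

Replacing $x_i$ by $z_i$ changes each $M_l$ by $O(p^{1/4})$ in Frobenius norm. The resulting matrices are independent and orthogonally invariant, with first two normalized moments $o(1)$ and $v_l+o(1)$. Asymptotic freeness, along subsequences, gives the mean of the second statistic.

The matrix $(z_1,\dots,z_N)$ has norm at most $K\sqrt p$ outside an event of exponentially small probability. On this convex set, $\|M_\alpha\|\le K$ and both statistics are $Kp^{-3/4}$-Lipschitz. Extend them to Lipschitz functions on the whole space. A deviation of size $\epsilon$ then has probability at most $2\exp(-\epsilon^2p^{3/2}/K)$.

Take a union bound over all partitions and all weights on a grid of mesh $1/p$. There are $e^{O(p\log p)}$ such choices. Rounding the weights changes each $M_l$ by $O(1/p)$ in operator norm, which is negligible. ∎

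Given possibly data-dependent weights, assign the observations to blocks uniformly at random. Let $u$ and $v$ be the averages of $w_i\sigma_i$ and $w_i^2$. Then $u_l=c'u/L+o_P(1)$ and $v_l=c'v/L+o_P(1)$.

Let $G_j$ be the sum of the $M_\alpha$ over words of length $j$ with distinct letters, normalized to unit Frobenius norm. It is symmetric. If $v$ stays away from zero, Lemma 3 gives

$$\|G_j\|\to0,\qquad \operatorname{tr}G_iG_j\to\delta_{ij},\qquad (\operatorname{tr}\Delta G_j)^2=\omega_j\,\tau_{j+1}^2\,(c'u^2/v)^j+o_P(1).\tag{25}$$

Here $\omega_j=L(L-1)\cdots(L-j+1)/L^j$, which tends to $1$ as $L\to\infty$.

### B.2. Proof of Theorem 3

**The case $c<c_{\rm sp}$.** Let $e=(1,-1)^T$. By (3),

$$\xi(T)=\frac12\int_0^{e^TTe}\zeta(t)\,dt,\qquad 2\nabla\xi(T)=\zeta(e^TTe)\,ee^T .$$

Moreover, $\frac d{ds}\psi(see^T)=\frac12\mathsf m(s)$ and $\mathsf e(see^T)=\Phi(-\sqrt s)$.

Restricting the supremum in $\psi^*$ to $S=see^T$ gives $\psi^*(Q)\ge\frac12\int_0^q\mathsf m^{-1}$, where $q=e^TQe$. For $q<1$, equality holds at $Q=\mathsf q(see^T)$ with $\mathsf m(s)=q$. For $q=1$ it holds at $Q=\Pi$, where both sides equal $\log2$. So (4) reduces to maximizing $c/2$ times (5), and Theorem 2 applies.

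**The case $c>c_{\rm sp}$.** Split the data into $M$ equal groups, with $c'=c(1-2/M)>c_{\rm sp}$. For each $g\ge2$, hold out groups $1$ and $g$, and use the rest for training.

Let $R$ be large. The sequence $\tau_{j+1}^2c'^j$ is unbounded. By (25), we can choose $j$ and $L$ so that the weights $w=\sigma$ give $|\operatorname{tr}\Delta G_j|\ge R$ with probability tending to one. List the matrices $F=G_j$ for all sign vectors $w$. There are at most $2^n$ of them.

For a held-out observation,

$$x_i^TFx_i-\operatorname{tr}F=\sigma_i\operatorname{tr}\Delta F+\epsilon_i(F).$$

Given $O$ and the list, the $\epsilon_i(F)$ are independent and satisfy $\mathbb Ee^{|\epsilon_i(F)|/K}\le2$. By a union bound, $\sum_i|\epsilon_i(F)|\le Kn$ for all listed $F$, with probability tending to one.

Select the $F$ that maximizes $\sum_i|x_i^TFx_i-\operatorname{tr}F|$ over the held-out data. It satisfies $|\operatorname{tr}\Delta F|\ge R-KM$. Up to a global sign, the signs of $x_i^TFx_i-\operatorname{tr}F$ therefore make at most $Kn/(R-KM)$ errors.

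For large $R$, comparing the outputs on group $1$ aligns these global signs correctly. The total error is at most $KM/(R-KM)$, and $R$ is arbitrary. ∎

### B.3. Proof of Corollary 1

Near zero, $\zeta(cu)=(c/c_{\rm ker})u+O(u^2)$ and $\mathsf m^{-1}(u)=u+O(u^2)$. So $q_*>0$ when $c_{\rm ker}<c<c_{\rm sp}$. Together with Theorem 3, this gives the upper bound on $c_{\rm IT}$.

For item 1, note that $\mathsf m'$ is the mean square of the posterior variance of a sign. That variance is at most $1$ and has mean $1-\mathsf m$. Hence $\mathsf m'\le1-\mathsf m$, and so $\mathsf m^{-1}(u)\ge-\log(1-u)$.

Also $|\tau_j|\le\tau_2\theta^{j-2}$ for $j\geq2$. For $c<c_{\rm ker}\le\theta^{-2}/2$ and $0<u<1$, we obtain

$$\zeta(cu)<\sum_{j\ge1}2^{1-j}u^j\le\sum_{j\ge1}\frac{u^j}j\le\mathsf m^{-1}(u).$$

Thus $q_*=0$ and $\mathcal R_p\to1/2$.

For item 2, we have $\zeta(t)=r^2\theta^4t/\big(2(1-\theta^4t^2)\big)$ and $c_{\rm ker}=2/(r^2\theta^4)\ge c_{\rm sp}$. At $q=1$, the function (5) equals

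$$-\frac{r^2}{4c}\log(1-\theta^4c^2)-2\log2 .$$

This is positive for $c$ slightly below $c_{\rm sp}$, so $c_{\rm IT}<c_{\rm sp}$.

The integrand of (5) increases with $c$, so $q_*>0$ for $c_{\rm IT}<c<c_{\rm sp}$. For $c$ near $c_{\rm IT}<c_{\rm ker}$, the integrand is negative on a fixed interval $(0,u_0]$. Hence $q_*\ge u_0$ just above $c_{\rm IT}$, and the error jumps. ∎

### B.4. Proof of Theorem 4

Choose $J$ and $L$ with $\frac12\sum_{j=0}^J\omega_j\tau_{j+1}^2(c'q)^j>s$. Split the data into $M$ equal groups with $c(1-2/M)>c'$. For each $g\ge2$, run the given procedure on $\sim c'p$ observations outside groups $1$ and $g$. From its weights form $G_0,\dots,G_J$, which takes a bounded number of matrix products.

Put $\mu=(\operatorname{tr}\Delta G_j)_j$ and $s_g=\|\mu\|^2/2$. By (25), with probability tending to one, $s_g$ is bounded and at least $s$. On groups $1$ and $g$, compute

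$$z_i=\big(x_i^TG_jx_i-\operatorname{tr}G_j\big)_{j\le J}.$$

Given $O$, the labels and the $G_j$, these vectors are independent. By (25), they are asymptotically $\mathcal N(\sigma_i\mu,2I)$, with bounded moments. Their empirical second moment is $2I+\mu\mu^T+o_P(1)$, which gives a consistent estimate $\hat\mu$ of $\mu$ up to sign.

Set $w_i=\tanh(\langle\hat\mu,z_i\rangle/2)$. Up to that sign, the argument is asymptotically $\mathcal N(\sigma_is_g,s_g)$. The averages of $w_i\sigma_i$ and $w_i^2$ over the group are therefore both $\mathsf m(s_g)+o_P(1)$. The signs of the $w_i$ have error $\Phi(-\sqrt{s_g})+o_P(1)$.

It remains to align the signs of the different groups. Let $F_g=\sum_j\hat\mu_jG_j$ be the matrix built for group $g$. On group $1$, the average of

$$(x_i^TF_gx_i-\operatorname{tr}F_g)(x_i^TF_2x_i-\operatorname{tr}F_2)-2\operatorname{tr}F_gF_2$$

is $\operatorname{tr}(\Delta F_g)\operatorname{tr}(\Delta F_2)+o_P(1)$. This product has absolute value at least $4s^2-o_P(1)$, so it gives the relative sign. Align every group with group $2$, and use $F_2$ on group $1$. The resulting weights have overlap $\mathsf m(s)$ and the stated error. ∎
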